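# Convex doubly robust kernel machines with missing covariates: one, two, or three outputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** When covariates are missing at random, the augmented inverse probability weighted loss has negative weights and is in general not convex. Liu and Goldberg (2023) restored convexity for binary classification while still fitting a single function. We ask how many functions a convex doubly robust loss must fit for other prediction problems. First, among finite decision problems, one function suffices exactly when at most two decisions are essential. Second, the answer is two for means, expectiles, and every nontrivial smooth strongly convex loss. We give an explicit loss and bound the excess risk of its kernel machine. Third, the answer is three for quantile regression and support vector regression. The lower bounds allow nonsmooth losses and arbitrary links, and hold at every positive missing rate.

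**Keywords and phrases:** Missing covariates, double robustness, kernel machines, convex surrogates, quantile regression.

## 1. Introduction

A kernel machine estimates a prediction rule by minimizing a regularized empirical risk. With complete data, classification, mean regression, and quantile regression all fit one real-valued function with a convex loss. In many studies, however, some covariates are recorded only for part of the sample. For example, a costly biomarker may be measured with a probability that depends on the outcome and on baseline variables.

Under missingness at random, one can correct the resulting bias by weighting the complete cases or by imputation. Augmented inverse probability weighting (AIPW) combines the two and is valid when either working model is correct (Robins et al., 1994). It gives each complete case a positive weight at its observed covariates and a negative weight at its imputed covariates. Since these are different points, the loss is in general not convex.

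Several authors have met this difficulty. Liu and Goldberg (2020) showed that the augmented quadratic loss is convex when responses, rather than covariates, are missing. For missing covariates, Liu and Goldberg (2023) removed the negative weights by flipping binary labels, a device also used for treatment rules (Zhao et al., 2019). They left regression for future work. Zhao and Deng (2026) used doubly robust estimating equations for generalized linear models. Kluger et al. (2025) noted that debiased losses can be nonconvex under imputed covariates and, following Chen and Chen (2000), combined three separately fitted estimators instead. Chen et al. (2025) gave a doubly robust variant of such a combination.

In this paper, we ask what convexity and double robustness together cost, measured by the number of fitted functions, or *outputs*. We obtain the following exact values.

| Target | Complete data | Convex and doubly robust |
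|---|---|---|
| Binary classification, with any costs | 1 | 1 |
| Mean, expectiles, smooth strongly convex losses | 1 | 2 |
| Quantiles, support vector regression | 1 | 3 |

The main work lies in two results. One is a two-output loss for every smooth strongly convex target. It moves curvature from the observed covariates to the imputed ones through a nonlinear auxiliary coordinate. The other shows that no two-output loss exists when the target loss has a kink. The matching three-output loss adapts the idea of Chen and Chen (2000), and the upper bound for binary classification is essentially due to Liu and Goldberg (2023).

The closest lower bounds that we know concern the dimension of convex surrogates with complete data (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). We borrow their subgradient argument, a version of the principle of Osband (1985). Complete-data bounds cannot exceed one for the targets in the table. Our bounds use the additional requirement that one link must serve under both forms of correct specification.

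Section 2 sets up the problem. Section 3 constructs the losses, and Section 4 states the theoretical results. Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Notation and preliminaries

The response space $\mathcal Y$ is either finite, with counting measure, or $[0,1]$, with Lebesgue measure. We write $dy$ in both cases. Let $\mathcal D$ be the set of measurable functions on $\mathcal Y$ that are bounded above and below by positive constants, equipped with the supremum norm. For any family of functions $\Phi_y$, write
$$\Phi_p=\int\Phi_y\,p(y)\,dy .$$
Let $\ell_y(a)$ be the target loss of an action $a\in\mathcal A$. An action is *optimal for* $p\in\mathcal D$ if it minimizes $\ell_p$. The risk of a rule $g$ is $\mathcal R(g)=\mathrm E\,\ell_Y\{g(X)\}$, and $\mathcal R^*$ is its infimum.

Let $X=(X_1,X_2)\in\mathcal X=\mathcal X_1\times\mathcal X_2$, a product of compact Euclidean sets in which $\mathcal X_2$ has at least two points. We observe $O=(R,X_1,RX_2,Y)$, where $R=1$ indicates that $X_2$ is recorded.

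**Assumption 1.** *$R$ and $X_2$ are independent given $(X_1,Y)$. The propensity score $\pi^0(X_1,Y)=\mathrm P(R=1\mid X_1,Y)$ is bounded away from zero and one. For each $x$, the conditional density of $Y$ given $X=x$ belongs to $\mathcal D$.*

Let $Q^0$ be the conditional distribution of $X_2$ given $(X_1,Y)$. The working models are a conditional distribution $Q$ and a function $\pi=\pi(X_1,Y)$ with $c\le\pi<1$ for some $c>0$. Let $X^*=(X_1,X_2^*)$, where $X_2^*$ is drawn from $Q$ independently of $(X_2,R)$ given $(X_1,Y)$.

**Condition 1 (CD).** *$Q=Q^0$.*

**Condition 2 (PS).** *$\pi=\pi^0$.*

**Definition 2.1.** A *convex loss with $k$ outputs*, $L(O,f)$, is a finite sum of terms
$$\int\phi\{O,x,f(x)\}\,\mu_O(dx),\qquad f:\mathcal X\to\mathbb R^k. \tag{2.1}$$
Here $\mu_O$ is a probability kernel, $\phi$ is measurable, $\phi(o,x,\cdot):\mathbb R^k\to\mathbb R$ is convex, and $\mathrm E\int|\phi(O,x,u)|\,\mu_O(dx)<\infty$ for each $u$. A *link* is any map $\psi:\mathcal X\times\mathbb R^k\to\mathcal A$. Both $L$ and $\psi$ may depend on $(\pi,Q)$ in any way.

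Convexity makes $\mathcal R_L(f)=\mathrm E L(O,f)$ finite for bounded measurable $f$. Denote its infimum over these functions by $\mathcal R_L^*$.

**Definition 2.2.** The pair $(L,\psi)$ is *doubly robust* if the following holds for every distribution satisfying Assumption 1 and at least one of Conditions 1 and 2. The infimum $\mathcal R_L^*$ is attained, and for every minimizer $f$, the action $\psi\{X,f(X)\}$ is almost surely optimal for the conditional distribution of $Y$ given $X$. We write $k(\ell)$ for the least $k\ge1$ such that a doubly robust pair with $k$ outputs exists for all working models.

**Remark 2.1.** Definition 2.1 covers all sums of convex functions of the values of $f$ at observed and imputed covariates, including the loss of Liu and Goldberg (2023). A loss written with $X^*$ is put in the form (2.1) by averaging over $X^*$. Using finitely many imputations instead gives the same risk.

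We consider two classes of regression losses, both with $\mathcal A=\mathbb R$.

**Assumption 2.** *Each $\ell_y$ is differentiable, has its minimizer in $[0,1]$, and is normalized by $\ell_y(0)=0$. For some $\kappa\geq1$,*
$$1\le\frac{\ell_y'(a)-\ell_y'(a')}{a-a'}\le\kappa\qquad\text{for all } y\text{ and }a\ne a'.$$

**Assumption 3.** *$\mathcal Y=[0,1]$ and $\ell_y(a)=\rho(a-y)$, where*

*(a) $\rho$ is convex, and its set of minimizers is an interval $[e_-,e_+]$ of length less than one;*

*(b) $\rho$ is not differentiable at some $e_0\in(e_+-1,\,e_-+1)$.*

**Remark 2.2.** After rescaling, Assumption 2 covers the quadratic loss and all expectile losses. It also covers the log-cosh, pseudo-Huber, and Gaussian-smoothed pinball losses, after continuing them quadratically outside an interval containing their minimizers. This does not change the optimal actions. Assumption 3 covers every pinball loss and the $\varepsilon$-insensitive loss with $\varepsilon<1/2$.

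## 3. Convex augmented losses

### 3.1. Targets determined by moments

Negative weights do not affect the convexity of a linear function. For a bounded function $y\mapsto\Gamma_y\in\mathbb R^k$, define
$$L_1(f)=-\frac R\pi\,\Gamma_Y\cdot f(X)-\Big(1-\frac R\pi\Big)\Gamma_Y\cdot f(X^*)+\frac R2\,|f(X)|^2 .$$
Its minimizer is a positive multiple of $\mathrm E(\Gamma_Y\mid X)$, by Theorem 4.1 below. A choice between two actions $a_0,a_1$ therefore needs one output, with $\Gamma_y=\ell_y(a_0)-\ell_y(a_1)$ and the sign as link. The mean needs at most two, with $\Gamma_y=(y,1)$ and the ratio as link. Expectiles other than the mean are not determined by finitely many fixed moments, so they require another construction.

### 3.2. Smooth targets

Suppose that Assumption 2 holds. We look for a loss of the form
$$\frac R\pi U_Y\{f(X)\}+\Big(1-\frac R\pi\Big)V_Y\{f(X^*)\}+\frac R\pi\big[S_Y\{f(X^*)\}-S_Y\{f(X)\}\big]. \tag{3.1}$$
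The last term transfers curvature from $X$ to $X^*$. It has mean zero under Condition 1, but not in general under Condition 2. We therefore let it depend only on an auxiliary coordinate $r$. Bending the level curves of $r$ supplies curvature in the other direction as well.

Set
$$\delta=\frac{c}{4\kappa},\qquad \eta=\frac1{800\kappa},\qquad \epsilon=\delta\eta,\qquad b=8\delta\eta^2=\frac{\epsilon}{100\kappa}.$$
Let $\chi(t)=t^2/2$ for $|t|\le2$, and $\chi(t)=2|t|-2$ otherwise. For $u=(\theta,w)\in\mathbb R^2$, put
$$t=\theta-w,\qquad r=w+b\chi(t),\qquad z=w+\eta t .$$
Let $\tilde\ell_y$ agree with $\ell_y$ on $[0,1]$ and continue along its tangent lines outside this interval. Let
$$\sigma_y(r)=\int_0^r\max\{0,\;(1-c/2)\ell_y'(a)+7\kappa\}\,da .$$
Define
$$\begin{aligned}
U_y(u)&=\epsilon\,\ell_y(\theta)+(1-\epsilon)\,\ell_y(r),\\
V_y(u)&=(1-\delta)\,\tilde\ell_y(r)+\delta\,\tilde\ell_y(z)+\kappa b\chi(t),\\
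S_y(u)&=\sigma_y(r).
\end{aligned}$$

**Lemma 3.1.** *For every $y$ and $\pi\in[c,1]$, the functions*
$$V_y,\qquad S_y-(1-\pi)V_y,\qquad U_y-S_y-\epsilon\theta^2/4$$
*are convex on $[0,1]\times\mathbb R$.*

We now extend the functions to the plane. Let $W=30\kappa/c$ and $\Omega=[0,1]\times[-W,W]$, and let $\Pi$ be coordinatewise clipping to $\Omega$. Choose $\Lambda=\Lambda(\kappa,c)$ to bound on $\Omega$ the absolute partial derivatives of $V_y$, $S_y-(1-\pi)V_y$, and $U_y-S_y$. For each of these functions $\Phi$, set
$$\overline\Phi(u)=\Phi(\Pi u)+\Lambda\|u-\Pi u\|_1=\min_{u'\in\Omega}\{\Phi(u')+\Lambda\|u-u'\|_1\}.$$
The second expression shows that $\overline\Phi$ is convex and Lipschitz. The two-output loss is
$$L_2(f)=\frac R\pi\,\overline{U_Y-S_Y}\,\{f(X)\}+\frac R\pi\,\overline{S_Y-(1-\pi)V_Y}\,\{f(X^*)\}+(1-R)\,\overline{V_Y}\,\{f(X^*)\}.$$
Its link $\psi(u)$ is the first coordinate of $u$, clipped to $[0,1]$. We have $L_2(f)\geq L_2(\Pi f)$, and $L_2(f)$ equals (3.1) when $f$ takes values in $\Omega$.

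Let $\mathcal H$ be a reproducing kernel Hilbert space on $\mathcal X$ with a continuous kernel bounded by one. Given $n$ independent observations, each with an imputation, define
$$\widehat f=\arg\min_{f\in\mathcal H^2}\ \lambda\|f\|_{\mathcal H^2}^2+\mathbb P_nL_2(f). \tag{3.2}$$
By the representer theorem, this is a finite-dimensional convex program.

### 3.3. Nonsmooth targets

For $f=(f_1,f_2,f_3)$, define
$$\begin{aligned}
L_3(f)={}&\frac R\pi\,\ell_Y\{f_1(X)\}\\
&+R\,\ell_Y\{f_2(X)\}+(1-R)\,\ell_Y\{f_2(X^*)\}\\
&+R\,\ell_Y\{f_3(X)\}+R\,\frac{1-\pi}{\pi}\,\ell_Y\{f_3(X^*)\},
\end{aligned}$$
with link $u_1+u_2-u_3$. The first line is the weighted complete-case loss and the second is the imputation loss. Under either condition, one of these is correct and the third line has the same risk as the other.

## 4. Theoretical results

Assumption 1 is in force throughout.

### 4.1. Fisher consistency

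**Theorem 4.1.** *(i) Under Condition 1 or 2, the minimizers of $\mathcal R_{L_1}$ are the bounded functions with $f(X)=\mathrm E(\Gamma_Y\mid X)/\mathrm E(\pi^0\mid X)$ almost surely.*

*(ii) Under Assumption 2, $L_2$ with its link is doubly robust.*

*(iii) Under Assumption 3(a), $L_3$ with its link is doubly robust.*

### 4.2. Excess risk

**Theorem 4.2.** *Let $c_0=\inf\pi^0$. Under Assumption 2 and either Condition 1 or Condition 2, every bounded measurable $f$ satisfies*
$$\mathcal R(\psi\circ f)-\mathcal R^*\le\frac{2\kappa}{\epsilon c_0}\big\{\mathcal R_{L_2}(f)-\mathcal R_{L_2}^*\big\}.$$

No absolute continuity between $Q$ and $Q^0$ is required. To allow errors in both working models, define
$$\Delta=\min\{\mathrm E|\pi-\pi^0|,\ \mathrm E\|Q-Q^0\|_{\mathrm{TV}}\},\qquad
a(\lambda)=\inf_{f\in\mathcal H^2}\{\lambda\|f\|_{\mathcal H^2}^2+\mathcal R_{L_2}(f)\}-\mathcal R_{L_2}^* .$$

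**Theorem 4.3.** *Suppose that Assumption 2 holds and $\pi^0\geq c$. For a constant $C=C(\kappa,c)$, the kernel machine (3.2) satisfies*
$$\mathrm E\,\mathcal R(\psi\circ\widehat f\,)-\mathcal R^*\le C\Big\{a(\lambda)+\frac1{\lambda n}+\Delta\Big\}.$$

**Remark 4.1.** For fixed working models and a universal kernel, $a(\lambda)\to0$ as $\lambda\to0$, because $L_2$ is Lipschitz. The machine is then consistent under either condition if $\lambda\to0$ and $\lambda n\to\infty$. If the working models are estimated on an independent sample, the bound holds conditionally on that sample.

### 4.3. The number of outputs

In the next two theorems, $\pi$ is any constant in $(0,1)$, and $Q$ is uniform on two fixed points of $\mathcal X_2$. The loss and the link may be designed for this single pair of working models.

**Theorem 4.4.** *Suppose that there are nonempty open convex sets $P_1,P_2,P_3\subset\mathcal D$ such that no action is optimal for members of two different sets. Then there is no doubly robust pair with one output.*

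**Theorem 4.5.** *Under Assumption 3, there is no doubly robust pair with two outputs.*

Call an action *essential* if it is the unique optimal action for some $p\in\mathcal D$. The upper and lower bounds together give the main result.

**Theorem 4.6.** *(i) Let $\mathcal Y$ and $\mathcal A$ be finite, and identify actions with identical losses. Then $k(\ell)=1$ if and only if at most two actions are essential.*

*(ii) Under Assumption 2, $k(\ell)=2$, unless the same action is optimal for every $p\in\mathcal D$.*

*(iii) Under Assumption 3, $k(\ell)=3$.*

**Remark 4.2.** Adding an essential reject option to binary classification already raises $k(\ell)$ to two; two outputs suffice because they recover the class probability. The Gaussian-smoothed pinball loss has $k(\ell)=2$ at every positive bandwidth, whereas its limit has $k(\ell)=3$. Strong convexity does not compensate for a kink: $\rho(e)=e^2+\varsigma|e|$ needs three outputs for every $\varsigma>0$.

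## 5. Concluding remarks

Classification, mean regression, and quantile regression have the same convex dimension with complete data. Double robustness against missing covariates separates all three. In particular, the label-flipping loss has no scalar counterpart for regression, and combining three fits uses the fewest possible outputs for quantiles.

The results have some limits. The lower bounds concern additive losses (2.1), and do not cover losses that couple the values of $f$ at different points. For Huber's loss with a small threshold and for $|e|^q$ with $q>1$, $q\ne2$, Theorems 4.1 and 4.4 give only $k(\ell)\in\{2,3\}$. The constants in $L_2$ were chosen for ease of verification, and we have not studied its efficiency or numerical performance.

## Appendix A: Proofs

### A.1. Proof of Lemma 3.1

*Proof.* We omit the subscript $y$. The functions have locally Lipschitz gradients, so it suffices to check their Hessians almost everywhere. The chain rule applies almost everywhere because $\theta,r,z,t$ have nonvanishing gradients. We write Hessians as quadratic forms in the differentials, so that $\nabla^2r=b\chi''(t)\,dt^2$.

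Since $|\tilde\ell'|\le\kappa$,
$$\nabla^2V=(1-\delta)\tilde\ell''(r)\,dr^2+\delta\tilde\ell''(z)\,dz^2+\{(1-\delta)\tilde\ell'(r)+\kappa\}\,b\chi''\,dt^2\geq0 .$$
Write $U-S=\epsilon\ell(\theta)+m(r)$, where $m=(1-\epsilon)\ell-\sigma$. Then $m''\geq c/2-\epsilon\geq c/4\geq\epsilon$.

*Case I: $|t|>2$.* Here $\chi''=0$, so $\nabla^2S\geq0$ and $\nabla^2(U-S)\geq\epsilon\,d\theta^2$. If $t>2$, then $r\le1-(1-2b)t<0$ and $z\le1-(1-\eta)t<0$. If $t<-2$, then $r>2$ and $z\geq(1-\eta)|t|>1$. In both cases $\nabla^2V=0$, and the required inequalities follow.

*Case II: $|t|<2$.* Here $r\in[-3,4]$, so $|\ell'(r)|\le4\kappa$. Hence
$$\sigma'(r)\geq3\kappa,\qquad \sigma''(r)=(1-c/2)\ell''(r),\qquad |m'(r)|\le11\kappa .$$
We have $dz=dr+(\eta-b\chi')\,dt$ and $(1-b\chi')\,dt=d\theta-dr$. Since $|b\chi'|\le2b\le\eta$,
$$dz^2\le2\,dr^2+8\eta^2dt^2,\qquad dt^2\le4(d\theta^2+dr^2).$$
Using $0\le\tilde\ell''\le\ell''\le\kappa$, we obtain
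$$\nabla^2\{S-(1-\pi)V\}\geq\{(\pi-c/2)\ell''(r)-2\delta\kappa\}\,dr^2+\kappa(b-8\delta\eta^2)\,dt^2\geq0 .$$
Finally,
$$\nabla^2(U-S)\geq(\epsilon-44\kappa b)(d\theta^2+dr^2)\geq\frac\epsilon2\,d\theta^2 .\qquad\square$$

### A.2. Proof of Theorems 4.1 and 4.2

*Proof.* In every risk, $R$ may be replaced by $\pi^0$. Under Condition 1, $X^*$ may then be replaced by $X$.

*The loss $L_1$.* Under either condition, the risk is $\mathrm E\{-\Gamma_Y\cdot f(X)+\pi^0|f(X)|^2/2\}$. Pointwise minimization gives (i).

*The loss $L_2$.* Let $\theta^0(x)\in[0,1]$ be the optimal action at $x$, so that $\mathrm E[\ell_Y'\{\theta^0(X)\}\mid X]=0$. Clipping does not increase the loss or change the prediction, so we consider $\Omega$-valued functions. We first find a minimizer $f^\circ$ with first coordinate $\theta^0$.

Under Condition 1, the risk is
$$\mathrm E\Big[\frac{\pi^0}\pi U_Y\{f(X)\}+\Big(1-\frac{\pi^0}\pi\Big)V_Y\{f(X)\}\Big].$$
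For $\theta\in[0,1]$, the identity $\epsilon=\delta\eta$ gives
$$\nabla U_y(\theta,\theta)=\nabla V_y(\theta,\theta)=\ell_y'(\theta)\,(\epsilon,\,1-\epsilon).$$
Thus all directional derivatives of the risk toward $\Omega$-valued functions vanish at $f^\circ=(\theta^0,\theta^0)$. By convexity, $f^\circ$ is a minimizer.

Under Condition 2, the risk is
$$\epsilon\,\mathrm E\,\ell_Y\{f_1(X)\}+\mathrm E\,m_Y\{r\circ f(X)\}+\mathrm E\,\sigma_Y\{r\circ f(X^*)\},$$
with $m_y$ as in Sect. A.1. Both $m_y$ and $\sigma_y$ are nonincreasing to the left of $J=[-14\kappa,\,1+28\kappa/c]$ and nondecreasing to its right. Pointwise minimization over $J$, with respect to the measure $\mathrm P_X+\mathrm P_{X^*}$, therefore gives a measurable $J$-valued minimizer $r^\circ$ of the last two terms.

For fixed $\theta\in[0,1]$, the map $w\mapsto r$ is continuous and strictly increasing. Its value at $-W$ is at most $-W+2b(1+W)<-14\kappa$, and its value at $W$ is at least $W$. Its image on $[-W,W]$ thus contains $J$. We can therefore choose an $\Omega$-valued $f^\circ$ with $f_1^\circ=\theta^0$ and $r\circ f^\circ=r^\circ$, and this is a minimizer.

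In either case, Lemma 3.1 shows that $\mathcal R_{L_2}(f)-(\epsilon/4)\mathrm E\{(\pi^0/\pi)f_1(X)^2\}$ is convex on $\Omega$-valued functions. Hence
$$\mathcal R_{L_2}(f)-\mathcal R_{L_2}(f^\circ)\geq\frac{\epsilon c_0}4\,\mathrm E\{f_1(X)-\theta^0(X)\}^2\geq\frac{\epsilon c_0}{2\kappa}\{\mathcal R(f_1)-\mathcal R^*\}.$$
This proves Theorem 4.2 and (ii).

*The loss $L_3$.* Each line has risk $\int\rho\{g(x)-y\}\,dM(x,y)$ for a finite measure $M\geq c_0\mathrm P_{X,Y}$. Pointwise minimization over $[e_-,e_++1]$ gives a bounded measurable minimizer.

This minimizer is unique $\mathrm P_X$-almost everywhere. Indeed, for two minimizers $g,g'$, the midpoint convexity inequality is an equality $M$-almost everywhere. For $\mathrm P_X$-almost every $x$ with $g(x)<g'(x)$, the function $\rho$ is then affine on $[g(x)-y,\,g'(x)-y]$ for almost every $y\in[0,1]$. It is therefore affine on $[g(x)-1,\,g'(x)]$. Pointwise minimality forces the slope to be zero, contradicting $e_+-e_-<1$. The same argument shows that each $p\in\mathcal D$ has a unique optimal action.

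Under Condition 1, the second line has risk $\mathcal R$, and the first and third lines have equal risks. Under Condition 2, the first line has risk $\mathcal R$, and the other two have equal risks. Uniqueness gives (iii). $\square$

### A.3. Proof of Theorem 4.3

*Proof.* Constants depend only on $\kappa$ and $c$. Let $L'$ be $L_2$ with the working model that attains $\Delta$ replaced by the truth. By (3.1), $|\mathcal R_{L'}(f)-\mathcal R_{L_2}(f)|\le C\Delta$ for all $\Omega$-valued $f$. Applying Theorem 4.2 to $L'$ and $\Pi f$ gives
$$\mathcal R(\psi\circ f)-\mathcal R^*\le C\{\mathcal R_{L_2}(f)-\mathcal R_{L_2}^*+\Delta\}.$$

We now use the stability argument of Bousquet and Elisseeff (2002). The loss is convex and $C$-Lipschitz on $\mathcal H^2$. By strong convexity of (3.2), replacing one observation and its imputation moves $\widehat f$ by at most $C/(\lambda n)$. Exchangeability then gives
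$$\mathrm E\,\mathcal R_{L_2}(\widehat f\,)\le\mathrm E\,\mathbb P_nL_2(\widehat f\,)+\frac{C^2}{\lambda n}\le\mathcal R_{L_2}^*+a(\lambda)+\frac{C^2}{\lambda n}.$$
Combining the two displays completes the proof. $\square$

### A.4. Reduction to a binary covariate

Suppose that $(L,\psi)$ is doubly robust for the working models of Sect. 4.3. Fix a value of $X_1$, and label by $0$ and $1$ the two covariate points supported by $Q$. We use only distributions with $X\in\{0,1\}$, and write $\psi(u)=\psi(1,u)$.

Consider the contribution of the point $x=1$ to $L(O,f)$ when $f(1)=u$ and $Y=y$. Call it $\alpha_y(u)$ for a complete case with $X=1$, $\beta_y(u)$ for a complete case with $X=0$, and $\gamma_y(u)$ for an incomplete case. These functions are convex in $u$ and integrable in $y$.

Let $p,s\in\mathcal D$ be the joint densities of $(X,Y)$ at $X=1$ and $X=0$, up to a common normalization. The part of the risk that involves $u=f(1)$ is
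$$\int\{\pi^0p\,\alpha_y(u)+\pi^0s\,\beta_y(u)+(1-\pi^0)(p+s)\,\gamma_y(u)\}\,dy . \tag{A.1}$$
Define
$$A=\pi\alpha+(1-\pi)\gamma,\qquad N=\pi\beta+(1-\pi)\gamma,\qquad B=\alpha+\beta,\qquad G=2\gamma,$$
and $F=A+N=\pi B+(1-\pi)G$. For a pair $\omega=(p,q)$, put
$$H^1_\omega=A_p+N_q,\quad\tau_1(\omega)=p;\qquad\quad H^2_\omega=B_p+G_q,\quad\tau_2(\omega)=p+q .$$

Taking $\pi^0=\pi$ and $s=q$ in (A.1) gives $H^1_\omega$, under Condition 2. Taking both joint densities equal to $p+q$ and $\pi^0=p/(p+q)$ gives $H^2_\omega$, under Condition 1. Since $f(1)$ can be changed on its own, double robustness implies the following property.

**(DR)** *For $j=1,2$ and $\omega\in\mathcal D^2$, the function $H^j_\omega$ has a minimizer, and $\psi(u)$ is optimal for $\tau_j(\omega)$ at every minimizer $u$.*

The two families meet in
$$F_p=H^1_{(p,p)}=H^2_{(\pi p,\,(1-\pi)p)} . \tag{A.2}$$
Both $N$ and $F$ are sums of a convex function and a positive multiple of $G$. By the subdifferential sum rule, a difference of two subgradients of $G$ at a point is therefore proportional to such a difference for $N$, and also to one for $F$.

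### A.5. Proof of Theorem 4.4

*Proof.* Suppose that (DR) holds with $k=1$. Let $I_i$ be the set of all minimizers of the functions $H^j_\omega$ with $j\in\{1,2\}$, $\omega\in\mathcal D^2$, and $\tau_j(\omega)\in P_i$.

For fixed $j$, these minimizers form an interval. Indeed, at a point between minimizers of two such functions, their subgradients have opposite weak signs, so a convex combination has subgradient zero. The intervals for $j=1$ and $j=2$ intersect by (A.2). Thus each $I_i$ is an interval. They are disjoint by (DR), and we label them so that $I_1<I_2<I_3$.

Let $u\in I_2$, $p\in P_1$, and $s\in\mathcal D$. For every $t>0$, the minimizers of $A_p+tN_s$ lie to the left of $u$. Letting $t\to\infty$ gives $N_s'(u-)\geq0$. Using $P_3$ gives $N_s'(u+)\le0$. Hence $N_s$ has derivative zero at every point of $I_2$.

Its convex summands are therefore differentiable there, with constant derivatives. Write $G_s'(u)=h(s)$ for $u\in I_2$. The functional $h$ is additive and positively homogeneous.

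For $p\in P_2$ and $t\in(0,1)$, the function $tB_p+(1-t)G_p$ has a minimizer in the bounded interval $I_2$. Letting $t\to0$ gives $h(p)=0$. Since $P_2$ is open, $h=0$ on $\mathcal D$.

Such a minimizer $u\in I_2$ consequently minimizes $B_p$ and every $G_q$. It then minimizes $H^2_{(tp,q)}$ for all $t>0$ and $q\in\mathcal D$. For $q\in P_1$ and small $t$, this gives $u\in I_1$, a contradiction. $\square$

### A.6. Two lemmas

In this section and the next, Assumption 3 holds and we suppose that (DR) holds with $k=2$. Let $d_\theta(y)=\rho'(\theta-y)$, using the right derivative, and write $\langle d,p\rangle=\int d(y)p(y)\,dy$. An action $\theta$ is optimal for $p$ if and only if $\langle d_\theta,p\rangle=0$. By Assumption 3(a), no $d_\theta$ vanishes almost everywhere.

We use two standard facts about finite convex functions.

- For an integrable convex integrand, the subgradients of the integral are the integrals of measurable selections of subgradients (Clarke, 1983, Theorem 2.7.2).
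- If convex functions converge to a finite convex function on a dense set, they converge locally uniformly. Their subgradients at a given point are then bounded, and all cluster points are subgradients of the limit (Rockafellar, 1970, Theorems 10.8 and 24.5).

Define
$$Z_j(u)=\bigcup_{\omega\in\mathcal D^2}\partial H^j_\omega(u).$$
This set is closed under addition and positive scaling. Call $u$ *$j$-optimal* if $0\in Z_j(u)$, and *$j$-regular* if $Z_j(u)=\mathbb R^2$. At a $j$-optimal point, $\mathcal L_j(u)=Z_j(u)\cap\{-Z_j(u)\}$ is a linear subspace. Below, a *weight* is a bounded nonnegative measurable function on $\mathcal Y$.

**Lemma A.1.** *Let $u$ be $j$-optimal.*

*(a) There is a linear map $g_j$ from pairs of bounded measurable functions into $\mathcal L_j(u)$ such that $g_j(\omega)\in\partial H^j_\omega(u)$ for every pair of weights $\omega$.*

*(b) There is a vector $v_j(u)\neq0$ such that, for every pair of weights $\omega$,*
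$$v_j(u)\cdot z=\langle d_{\psi(u)},\tau_j(\omega)\rangle\qquad\text{for all }z\in\partial H^j_\omega(u)\cap\mathcal L_j(u). \tag{A.3}$$

*Proof.* (a) Choose $\omega_0\in\mathcal D^2$ with $0\in\partial H^j_{\omega_0}(u)$. Represent this zero subgradient by measurable selections of the subgradients of the two integrands. Let $g_j(\omega)$ be the integral of these selections against $\omega$. For any bounded $\omega$ and large $t$, we have $\pm\omega+t\omega_0\in\mathcal D^2$. Thus $\pm g_j(\omega)=g_j(\pm\omega+t\omega_0)\in Z_j(u)$.

(b) For $z\in\mathcal L_j(u)$, choose $\omega'\in\mathcal D^2$ with $-z\in\partial H^j_{\omega'}(u)$. If $z\in\partial H^j_\omega(u)$, then $u$ minimizes $H^j_{\omega+\omega'}$. By (DR),
$$\langle d_{\psi(u)},\tau_j(\omega)\rangle=-\langle d_{\psi(u)},\tau_j(\omega')\rangle .$$
The left side therefore depends only on $z$. As a function on $\mathcal L_j(u)$ it is additive and positively homogeneous, hence linear. It is nonzero by (a), since $d_{\psi(u)}$ does not vanish almost everywhere. $\square$

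For $y_0\in(0,1)$, let $q_l^+$ and $q_l^-$ be the uniform densities on $[y_0,y_0+1/l]$ and $[y_0-1/l,y_0]$. Call $y_0$ *good* if $\Phi_{q_l^\pm}\to\Phi_{y_0}$ locally uniformly for $\Phi=\alpha,\beta,\gamma$. Lebesgue's differentiation theorem, applied at rational $u$, shows that almost every $y_0$ is good.

**Lemma A.2.** *(a) Let $u_l\to u$. Suppose that finitely many functions $H^j_{\omega_i}$, $\omega_i\in\mathcal D^2$, have subgradients at $u_l$ that converge to vectors $z_i$. If $0$ is interior to the convex hull of the $z_i$, then $u_l$ is $j$-regular for large $l$.*

*(b) Let $y_0$ be good, $\Phi\in\{N,F\}$, and $u_l=u+t_l\mathbf e$ with $t_l\downarrow0$. Suppose that $\partial\Phi_s(u_l)\subset\mathbb R\mathbf n_l$ for all weights $s$, where $\mathbf n_l\to\mathbf n$ are unit vectors. Then*
$$z\cdot\mathbf e\le C\,|\mathbf n\cdot\mathbf e|\qquad\text{for all }z\in\partial\Phi_{y_0}(u),$$
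*where $C$ is a Lipschitz constant of $\Phi_{y_0}$ near $u$.*

*Proof.* (a) The origin remains interior to the convex hull after a small perturbation of the $z_i$, and $Z_j(u_l)$ is a convex cone.

(b) Fix $l$ and let $s$ concentrate at $y_0$. This gives $z_l\in\partial\Phi_{y_0}(u_l)\cap\mathbb R\mathbf n_l$. By monotonicity of the subdifferential, $z\cdot\mathbf e\le z_l\cdot\mathbf e\le C|\mathbf n_l\cdot\mathbf e|$ for large $l$. Now let $l\to\infty$. $\square$

### A.7. Proof of Theorem 4.5

*Proof.* We find a point at which $G_{y_0}$ has two distinct subgradients, and show that their difference lies on two different lines through the origin.

*Step 1: Choice of the point.* Let $K$ be the closed convex set of points that minimize $N_s$ for every $s\in\mathcal D$. We claim that only countably many values in $(e_0,e_0+1)$ equal $\psi(u)$ for a 2-optimal point $u\in K$.

Assume that $K$ is nonempty. For every weight $q$, the function $N_q=N_{q+1}-N_1$ is constant on $K$, where $1$ denotes the constant weight. Thus $G_q$ is affine on $K$. Choose $u_*$ in the relative interior of $K$ and a measurable selection $h_y\in\partial G_y(u_*)$. Then $h_q=\int h_yq(y)\,dy$ is a subgradient of $G_q$ at every point of $K$.

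The interiors of the normal cones of $K$ at distinct points are disjoint. Apart from countably many points $u\in K$, the normal cone therefore lies in a line $\mathbb R\mathbf n$. Consider a 2-optimal point of this kind. The normal cone contains $\partial N_q(u)$, so
$$g_2(0,q)-h_q\in\mathbb R\mathbf n\qquad\text{for every weight }q.$$
If $\mathbf n\in\mathcal L_2(u)$, then $h_q\in\mathcal L_2(u)$, and (A.3) gives $v_2(u)\cdot h_q=\langle d_{\psi(u)},q\rangle$. Otherwise, we can choose $v_2(u)\perp\mathbf n$ without changing its action on $\mathcal L_2(u)$, and the same identity follows. In both cases,
$$d_{\psi(u)}(y)=v_2(u)\cdot h_y\qquad\text{for almost every }y.$$

These functions $d_{\psi(u)}$ thus span a space of dimension at most two. Choose a basis among them. Its members are monotone and have countably many discontinuities in total. For $\theta\in(e_0,e_0+1)$, the function $d_\theta$ jumps at $\theta-e_0\in(0,1)$. Only countably many such $d_\theta$ can lie in the span, which proves the claim.

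For $\theta\in(e_+,e_-+1)$, the function $d_\theta$ takes both signs on sets of positive measure. Hence $\theta$ is optimal for some $p\in\mathcal D$, and uniquely so by Sect. A.2. By Assumption 3, the interval $(e_+,e_-+1)\cap(e_0,e_0+1)$ is nonempty. Choose $\theta$ in it, outside the countable set above, such that $y_0=\theta-e_0$ is good. Take a corresponding $p$ and a minimizer $u$ of $F_p$.

By (A.2), $u$ is both 1-optimal and 2-optimal, and $\psi(u)=\theta$. Therefore $u\notin K$. From now on, write $d=d_\theta$ and $v_j=v_j(u)$.

*Step 2: The subgradients of $N_{y_0}$ at $u$ are orthogonal to $v_1$.* Choose $s_0\in\mathcal D$ with $0\notin\partial N_{s_0}(u)$. This remains true at all $u'$ near $u$.

If such a point $u'$ is 1-optimal, apply Lemma A.1 there. The subspace $\mathcal L_1(u')$ contains $g_1(0,s_0)$, which is nonzero and orthogonal to $v_1(u')$. It also contains a vector $g_1(q,0)$ that is not orthogonal to $v_1(u')$. Hence $u'$ is 1-regular, and (A.3) gives
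$$\partial N_s(u')\subset v_1(u')^\perp\qquad\text{for every weight }s. \tag{A.4}$$
In particular, $u$ is 1-regular. Choose a unit vector $\mathbf n\perp v_1$ with $\partial N_{s_0}(u)\subset(0,\infty)\mathbf n$. By upper semicontinuity of $\partial N_{s_0}$, the line $v_1(u')^\perp$ tends to $\mathbb R\mathbf n$ as $u'\to u$ through 1-optimal points.

Choose $\omega_1,\omega_2,\omega_3\in\mathcal D^2$ such that the sets $\partial H^1_{\omega_i}(u)$ contain $v_1$, $-v_1$, and $-\mathbf n$, respectively. Let $\omega_4=(p,\,p+Ms_0)$. By (A.3), $\partial H^1_{\omega_4}(u)\subset(0,\infty)\mathbf n$ for large $M$.

Fix $\mathbf e$ with $\mathbf e\cdot\mathbf n<0$. Along some sequence $u_l=u+t_l\mathbf e$, $t_l\downarrow0$, the four functions have subgradients converging to $z_i\in\partial H^1_{\omega_i}(u)$. By (A.3),
$$z_1\cdot v_1>0>z_2\cdot v_1,\qquad z_3\in\mathbb R\mathbf n,\qquad z_4\in(0,\infty)\mathbf n .$$
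Monotonicity gives $z_3\cdot\mathbf e\geq-\mathbf n\cdot\mathbf e>0$, so $z_3$ is a negative multiple of $\mathbf n$. The origin is therefore interior to the convex hull of the $z_i$.

By Lemma A.2(a), $u_l$ is 1-regular for large $l$. By (A.4) and Lemma A.2(b), $z\cdot\mathbf e\le C|\mathbf n\cdot\mathbf e|$ for all $z\in\partial N_{y_0}(u)$. Letting $\mathbf e\to\pm v_1$ yields
$$\partial N_{y_0}(u)\subset v_1^\perp . \tag{A.5}$$

*Step 3: The kink of $G_{y_0}$.* Let $g_2$ be the map of Lemma A.1 at $u$. Along a subsequence, $g_2(0,q_l^\pm)\to z^\pm\in\partial G_{y_0}(u)$. Put $\zeta=z^+-z^-\in\mathcal L_2(u)$. By (A.3), (A.5), and the last observation of Sect. A.4,
$$v_2\cdot\zeta=d(y_0+)-d(y_0-)\neq0,\qquad v_1\cdot\zeta=0 .$$
Thus $v_1$ and $v_2$ are linearly independent. Let $\xi$ solve $v_1\cdot\xi=v_2\cdot\xi=1$. Since $\zeta\ne0$ and $v_1\cdot\zeta=0$,
$$\zeta\notin\mathbb R\xi . \tag{A.6}$$

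Choose a weight $s_1$ with $\langle d,s_1\rangle\neq0$. The vector $g_2(\pi s_1,(1-\pi)s_1)\in\mathcal L_2(u)$ is a subgradient of $F_{s_1}$. By (A.2) and 1-regularity, its inner product with $v_1$ is $\langle d,s_1\rangle\ne0$. Together with $\zeta$ it spans the plane, so $u$ is 2-regular.

We can now apply (A.3) with both values of $j$ to obtain
$$\partial F_s(u)=\{\langle d,s\rangle\,\xi\}\qquad\text{for every weight }s. \tag{A.7}$$
Thus $F_s$ is differentiable at $u$. So are its convex summands $\alpha_s,\beta_s,\gamma_s$, and hence all the $H^j_\omega$.

*Step 4: The contradiction.* By differentiability, subgradients of $H^j_\omega$ at $u'$ tend to $\nabla H^j_\omega(u)$ as $u'\to u$. Since $u$ is regular for both families, Lemma A.2(a) shows that every $u'$ near $u$ is both 1-regular and 2-regular.

There is a weight $q$ with $\nabla B_q(u)\neq\nabla G_q(u)$. Otherwise, $\nabla G_q(u)=\nabla F_q(u)\in\mathbb R\xi$ for all $q$, which contradicts (A.6). Since $\tau_2(q,0)=\tau_2(0,q)$, the vector $v_2(u')$ is orthogonal to $\partial B_q(u')-\partial G_q(u')$. This set tends to a nonzero vector, so the line $\mathbb Rv_2(u')$ tends to $\mathbb Rv_2$. By Step 2, the line $\mathbb Rv_1(u')$ tends to $\mathbb Rv_1$. Hence $v_1(u')$ and $v_2(u')$ are linearly independent for $u'$ near $u$.

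Both identities (A.3) at $u'$ involve the same function $d_{\psi(u')}$. As in (A.7), there is therefore a vector $\xi(u')$ with $\partial F_s(u')\subset\mathbb R\xi(u')$ for every weight $s$. Taking $s=s_1$ shows that these lines tend to $\mathbb R\xi$.

Apply Lemma A.2(b) to $F$, with each of the two unit vectors $\mathbf e\perp\xi$. It gives $\partial F_{y_0}(u)\subset\mathbb R\xi$. But $(1-\pi)\zeta$ is a difference of two subgradients of $F_{y_0}$ at $u$. This contradicts (A.6). $\square$

### A.8. Proof of Theorem 4.6

*Proof.* (i) Ties between actions occur on finitely many hyperplanes. By continuity, every $p\in\mathcal D$ therefore has an essential optimal action. If there are at most two essential actions, $L_1$ with the sign link is doubly robust. If there are at least three, apply Theorem 4.4 to the sets on which three of them are uniquely optimal.

(ii) Theorem 4.1(ii) gives $k(\ell)\le2$. The optimal actions form an interval, as one sees by mixing members of $\mathcal D$. If this interval is not a point, choose three disjoint open subintervals $(a_i,a_i')$. Theorem 4.4 applies to
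$$P_i=\{p\in\mathcal D:\ \ell_p'(a_i)<0<\ell_p'(a_i')\}.$$

(iii) Theorem 4.1(iii) gives $k(\ell)\le3$. Theorem 4.5 excludes two outputs. It also excludes one, since an unused output can be added. $\square$
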